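# SELF-STABILIZATION CAN BE AUTOMATIC IN MINIMAX OPTIMIZATION, BUT NOT FOR EXTRAGRADIENT, OPTIMISM, OR THEIR SMOOTH SEPARABLE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), the oscillations of gradient descent automatically push the sharpness down. Recent work observed EoS for Extragradient (EG) and Optimistic Gradient Descent Ascent (OGDA), and explained it under the hypothesis that a self-stabilization coefficient is positive. We ask whether a better method can remove this hypothesis.

We first prove that EG and OGDA cannot be repaired by any smooth correction that is of second order near equilibria and acts independently on independent games. Every such correction fails in a cubic game with at most five variables, because weakly coupling two copies of a game can reverse the sign of the coefficient. We next show that a first-order method with fixed coefficients needs a negative weight, and hence two gradient evaluations per step, for each player. Finally, we construct an alternating method that uses exactly two. Near a nondegenerate manifold of equilibria with convex–concave Hessian, it follows the projected dynamics within $O(\epsilon)$ for order $\epsilon^{-2}$ steps, given a simple top eigenvalue, sharpening at a rate of order $\epsilon^2$, and an initial oscillation of order $\epsilon$. It needs no hypothesis on normality or on the sign of the coefficient.

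## 1 INTRODUCTION

When gradient descent (GD) with step size $\eta$ trains a neural network, the top Hessian eigenvalue typically rises to $2/\eta$ and stays there (Cohen et al., 2021). Damian et al. (2023) traced this Edge of Stability to an identity: an oscillation along the top eigenvector moves the iterates down the gradient of the top eigenvalue. The identity holds for every loss, so self-stabilization is automatic. It underlies the central flow of Cohen et al. (2025). Berthier (2026) derived that flow formally near a valley of minimizers, and Triggiano (2026) justified it over long horizons for losses with a fixed unstable direction.

Anonymous (2026) found EoS in zero-sum games. In their experiments, EG and OGDA both remain at the edge when the dominant Jacobian eigenvalue is far from the real axis, and OGDA also does so near that axis. Their Theorem 6.5 shows that the iterates follow projected dynamics for $O(\epsilon^{-1})$ steps. It assumes a positive self-stabilization coefficient $\beta$, a normal Jacobian, and an alignment condition on the feedback. These hypotheses might reflect a defect of EG and OGDA that some extra computation would cure, or they might be unavoidable in games. We therefore ask:

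*Which minimax methods, if any, self-stabilize automatically?*

We prove two lower bounds and give a method that meets both of the requirements they impose.

- **EG and OGDA Cannot Be Repaired.** In Section 4, we consider any fixed-coefficient method whose oscillation frequency has nonzero derivative along its stability boundary at a simple boundary point. This includes EG and OGDA. After any smooth, separable, second-order correction, some cubic game still has $\beta\le0$. Without separability, $\beta$ still has no positive lower bound. Section 3 shows that when $\beta\le0$, every orbit leaves the projected dynamics.
- **Each Player Needs a Negative Weight.** In Section 5, we show that fixed-coefficient methods that are simultaneous, or have nonnegative weights, fail in some game at every simple boundary point. This includes OGDA on the real axis. Each player needs at least two gradient evaluations per step.
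- **Two Evaluations Suffice.** In Section 6, we give a method with the cost of EG that satisfies the identity of Damian et al. (2023) at equilibria with convex–concave Hessian. Under the conditions listed in the abstract, it tracks the projected dynamics for order $\epsilon^{-2}$ steps.

Several earlier ideas enter. On quadratic games, our method coincides with an instance of Alex-GDA (Lee et al., 2024), whose exact threshold on bilinear games is known. Its new feature is its response to third derivatives. The eigenvalue reversal behind Section 4 is familiar in optics, where pumping one of two coupled cavities can switch a laser off (Liertzer et al., 2012). Shugart & Altschuler (2025a;b) showed that negative step sizes and asymmetry between the players help convergence. Our lower bounds give these features a role in self-stabilization.

### 1.1 Notations

We write $v^\top$ for the transpose, $v^H$ for the conjugate transpose, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for real symmetric matrices. Real quadratic forms are identified with their symmetric complex-bilinear extensions. Smooth means $C^\infty$. A subscript $+$ denotes the value after one step. The minimizing player has sign $\sigma=1$, and the maximizing player has sign $\sigma=-1$.

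## 2 PRELIMINARIES

**Self-Stabilization of GD** If the top Hessian eigenvalue $S$ of a loss $g$ is simple, with unit eigenvector $u$, then $\nabla^3g[u,u]=\nabla S$ (Damian et al., 2023, Lemma 2). An oscillation of amplitude $a$ thus adds $-\frac\eta2a^2\nabla S$ to each step.

**Minimax Optimization** For $\min_x\max_yf(x,y)$, let $z=(x,y)$, $J=\operatorname{diag}(I,-I)$ and $F=J\nabla f$. A Hessian $H$ is *convex–concave* if $H_{xx}\succeq0\succeq H_{yy}$, and *strongly* so if both inequalities are strict. The two methods of interest are

- EG (Korpelevich, 1977): $z_{t+1}=z_t-\eta F(z_t-\eta F(z_t))$;
- OGDA (Popov, 1980): $z_{t+1}=z_t-2\eta F(z_t)+\eta F(z_{t-1})$.

An eigenvalue $S$ of $DF$ produces the multiplier $\mu=1-\eta S+\eta^2S^2$ for EG, and the two roots of $\mu^2-(1-2\eta S)\mu-\eta S$ for OGDA. The stability region consists of those $S$ whose multipliers satisfy $|\mu|\le1$.

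**Fixed-Coefficient Methods** We use a two-player version of general linear methods (Butcher, 2006). The state $Z=(z^1,\dots,z^k)$ consists of $k$ registers, and $z^1$ is the iterate. One step makes $m$ queries:

$$
q^i=\sum_j\mathsf U_{ij}z^j-\sum_{l<i}\mathsf A_{il}F(q^l),\qquad z^j_+=\sum_l\mathsf V_{jl}z^l-\sum_i\mathsf B_{ji}F(q^i).\tag{1}
$$

Each coefficient takes one real value on the $x$-coordinates and one on the $y$-coordinates, which gives matrices $\mathsf U^\sigma,\mathsf A^\sigma,\mathsf V^\sigma,\mathsf B^\sigma$. The method is *simultaneous* if these do not depend on $\sigma$.

We impose the usual consistency conditions. The matrix $\mathsf V^\sigma$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disk. The right and left eigenvectors $r^\sigma,\pi^\sigma$ for $1$ satisfy $r_1^\sigma=\pi^\sigma\cdot r^\sigma=1$ and $\mathsf U^\sigma r^\sigma=\mathbf 1$. Finally, the *weights*

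$$b^\sigma:=(\mathsf B^\sigma)^\top\pi^\sigma\qquad\text{satisfy}\qquad\eta_\sigma:=\sum_ib_i^\sigma>0.$$

The *rest state* $\hat z$ at $z=(x,y)$ has registers $(r_j^{1}x,\,r_j^{-1}y)$.

EG has weights $(0,\eta)$. OGDA, with registers $(z_t,F(z_{t-1}))$, has the single weight $\eta$. The class also contains momentum, alternating, two-timescale and explicit Runge–Kutta methods.

**Corrections** A *correction* adds a term $C_f(Z)$ to the new state in (1). On polynomial games of degree at most three, we require that $C_f(Z)$ be jointly smooth in $Z$ and the coefficients of $f$, and that, locally uniformly,

$$C_f(Z)=O\big(\|Z-\hat z\|^2+\|F(z)\|^2\big),\qquad z=z^1.\tag{2}$$

A correction therefore preserves the stability region. It is *separable* if, whenever $f=f_1+f_2$ with $f_1,f_2$ depending on disjoint groups of coordinates, it acts on these groups as $C_{f_1}$ and $C_{f_2}$.

There is no limit on the cost of a correction. It may, for instance, use exact third derivatives, as $\nabla^3f[F,F]$ does. The choice $C_f=0$ is allowed.

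## 3 TESTING SELF-STABILIZATION WITH CUBIC GAMES

### 3.1 Edge Points and Test Games

On the game $\frac12v^\top Hv$, the method (1) is a linear map $L(H)$, and its queries are linear functions $R_i(H)$ of the state.

**Definition 3.1.** An invertible symmetric matrix $H$ is an *edge point* if the following hold.

1. $L(H)$ has a simple eigenvalue $\mu$ with $|\mu|=1$, and all eigenvalues other than $\mu,\bar\mu$ lie in the open unit disk.
2. The functional $\chi(E):=\frac{d}{ds}\log\mu(H+sE)\big|_{s=0}$ on real symmetric matrices has nonzero real part.

We write $\operatorname{Re}\chi(E)=\langle G,E\rangle$, so $G$ is the outward normal of the stability boundary. We let $e$ be a unit eigenvector for $\mu$.

Choose $E$ with $\gamma:=\langle G,E\rangle\ne0$, and give one more scalar variable $w$ to player $\sigma$. The *test game* $(H,E,\sigma)$ is

$$f(v,w)=\tfrac12v^\top(H+wE)v-\sigma\gamma\epsilon^2w.\tag{3}$$

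On the line $v=0$ we have $\log|\mu|=\gamma w+O(w^2)$. The last term of (3) increases $\gamma w$, which is progressive sharpening. Dynamics projected onto the stable part of this line stay at the origin.

### 3.2 A Nonpositive Coefficient Rules Out Tracking

Split the state into the registers $Z_v$ of $v$ and $Z_w$ of $w$. Put

$$W=\pi^\sigma\cdot Z_w,\qquad\xi=(Z_v,\ Z_w-Wr^\sigma),\qquad\varrho=|W|+\|\xi\|+\epsilon^2.$$

Appendix A shows that every corrected method satisfies

$$W_+=W+\eta_\sigma\gamma\epsilon^2-\mathcal Q(\xi,\xi)+O(\varrho\|\xi\|^2+\varrho\epsilon^2)\tag{4}$$

for a quadratic form $\mathcal Q$. Identifying $e$ with $\xi=(e,0)$, we define

$$\beta(H,E,\sigma):=\gamma\,\mathcal Q(e,\bar e).$$

For EG at a non-real eigenvalue, this is the coefficient of Anonymous (2026, Section 5.1) at the origin with $\epsilon=0$, up to a positive factor. For GD in minimization with $H\succ0$, it equals $\gamma^2/2$.

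**Proposition 3.2.** *Fix a corrected method and a test game. There is $c>0$ such that, for all sufficiently small $\epsilon$, every orbit satisfies for all $t$*

$$
\max_{s\le t}\|Z_s\|\ \ge\ \begin{cases}c\min\{\epsilon^2t,\,1\}&\text{if }\beta<0,\\ c\min\{\epsilon^2t,\,\epsilon^{2/3}\}&\text{if }\beta=0.\end{cases}
$$

The proof is in Appendix A. If $\beta\le0$, no initialization keeps the state within $O(\epsilon)$ of the projected dynamics for more than $O(\epsilon^{-1})$ steps. That is simply the time unopposed sharpening needs to cover this distance.

## 4 EG AND OGDA CANNOT BE REPAIRED BY SEPARABLE CORRECTIONS

Call an edge point *unlocked* if $\chi$ maps onto $\mathbb C$. Equivalently, the frequency $\arg\mu$ has nonzero derivative in some direction tangent to the stability boundary. GD in minimization has no unlocked edge points, because its multipliers are real.

**Theorem 4.1.** *Let $H$ be an unlocked edge point of a fixed-coefficient method, and fix any correction. Let $(H,E,\sigma)$ be a test game with parameters $\gamma,\beta$. For each $\rho\in\{\pm\sqrt2,\pm i\sqrt2\}$ there are edge points $H^\rho_\delta$, tending to $H\oplus H$ as $\delta\downarrow0$, with the following properties.*

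1. *The parameters of the test games $(H^\rho_\delta,E\oplus0,\sigma)$ converge to $\gamma/(1+\rho^2)$ and to numbers $\beta_\rho$ that satisfy*

$$3\beta_{\sqrt2}+3\beta_{-\sqrt2}+\beta_{i\sqrt2}+\beta_{-i\sqrt2}=0.\tag{5}$$

2. *If the correction is separable, then $\beta_{i\sqrt2}=-\beta/3$.*

The proof is in Appendix B. By part 2, each test game at $H$ with a positive coefficient yields a larger one with a strictly negative coefficient. By part 1, even a non-separable correction cannot achieve a bound $\beta\ge c\gamma^2$ with $c>0$ near $H\oplus H$.

The mechanism is visible in the complex symmetric matrix

$$\begin{pmatrix}-2&-i\sqrt2\\-i\sqrt2&1\end{pmatrix},$$

whose eigenvalues are $0$ and $-1$. Lowering its first diagonal entry *raises* the eigenvalue $0$. At an unlocked edge point, we can make this matrix govern two weakly coupled copies of the critical mode. The method then flattens the first copy, as it would in isolation, and thereby destabilizes the pair.

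For $S\in\mathbb C$, let $H_S=\begin{pmatrix}\operatorname{Re}S&\operatorname{Im}S\\ \operatorname{Im}S&-\operatorname{Re}S\end{pmatrix}$. Then $JH_S$ has eigenvalues $S$ and $\bar S$.

**Corollary 4.2.** *Let $S$ be a non-real point on the stability boundary of EG or OGDA. For EG, exclude $\eta S=(1\pm i\sqrt7)/2$. For every separable correction of the method, there is a test game in at most five variables with $\beta\le0$. Its matrix $H$ is either $H_S$ or arbitrarily close to $H_S\oplus H_S$, and can be taken strongly convex–concave if $\operatorname{Re}S>0$.*

Examples with $\operatorname{Re}S>0$ are $\eta S=1+i$ for EG and $\eta S=(1+3i)/5$ for OGDA. More generally, for any simultaneous method, every edge point caused by a non-real eigenvalue of $JH$ is unlocked (Appendix B.2).

## 5 EACH PLAYER NEEDS A NEGATIVE WEIGHT

Theorem 4.1 leaves open the edge points with a locked frequency, such as the real boundary point of OGDA. For uncorrected methods, there is an exact criterion at every edge point. Define

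$$Q_\sigma:=\sum_ib^\sigma_i\operatorname{Re}\big(R_ie\,(R_ie)^H\big).$$

**Theorem 5.1.** *Consider a fixed-coefficient method without correction.*

1. *All test games at an edge point have $\beta>0$ if and only if both $Q_1$ and $-Q_{-1}$ are positive multiples of $G$.*
2. *If the method is simultaneous, or all its weights are nonnegative, then every edge point has a test game with $\beta\le0$. If also $Q_1,Q_{-1}\ne0$, it has one with $\beta<0$.*
3. *Suppose the weights of one player $\sigma$ are nonnegative. Let this player own the scalar $w$, let the opponent own the scalar $v$, and let $f=-\sigma w(v^2/2+\epsilon^2)$. Then every orbit satisfies $W_t\ge W_0+\eta_\sigma\epsilon^2t$ for all $t$.*

The proof is in Appendix C. In part 3, $w$ is the opponent's curvature, and nothing stops its growth. A player who uses one gradient evaluation per step has one nonzero weight, which is positive. Each player therefore needs at least two evaluations.

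For OGDA, $Q_{\pm1}=\eta\operatorname{Re}(uu^H)\ne0$, where $u$ is the first register of $e$. Its success near the real axis in the experiments of Anonymous (2026) thus depends on the games used. For EG, $Q_{\pm1}=\eta|1-\eta S|^2\operatorname{Re}(ee^H)$. This vanishes at $S=1/\eta$, where those experiments found instability.

## 6 TWO GRADIENT EVALUATIONS PER PLAYER SUFFICE

The lower bounds call for a locked frequency, asymmetry between the players, and negative weights. The following *counterweight method* has all three:

$$
\begin{aligned}
x_{t+1}&=x_t-\eta\Big[\tfrac54\nabla_xf(x_t,y_t)-\tfrac14\nabla_xf(x_t,\,2y_{t-1}-y_t)\Big],\\
y_{t+1}&=y_t+\eta\Big[\tfrac54\nabla_yf(x_{t+1},y_t)-\tfrac14\nabla_yf(2x_t-x_{t+1},\,y_t)\Big].
\end{aligned}\tag{6}
$$

It has the form (1) with $Z_t=(z_t,z_{t-1})$.

### 6.1 The Stability Threshold Is a Symmetric Eigenvalue

For a Hessian $H$, define

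$$K:=\begin{pmatrix}H_{xx}&2H_{xy}\\2H_{yx}&-H_{yy}\end{pmatrix},\qquad S_K:=\lambda_{\max}(K).$$

**Proposition 6.1.** *Let $H$ be convex–concave, and let $L(H)$ be the linear map of (6). The eigenvalue $1$, if present, is semisimple, and its eigenvectors are the rest states in $\ker H$. Moreover:*

1. *If $S_K<2/\eta$, all other eigenvalues lie in the open unit disk.*
2. *If $S_K=2/\eta$, the same holds except for the eigenvalue $-1$. Its eigenvectors are $(u,-u)$ with $Ku=S_Ku$, and it is simple if $S_K$ is simple.*
3. *If $S_K>2/\eta$, there is a real eigenvalue below $-1$.*

The proof is in Appendix D.1. In particular, (6) converges on the bilinear game $x^\top By$ when $\eta\|B\|<1$, in agreement with Lee et al. (2024, Theorem 6.1).

### 6.2 The Self-Stabilization Identity

**Proposition 6.2.** *Let $z$ be a critical point of a smooth game $g$ with convex–concave Hessian, and let $P$ be the orthogonal projector onto $\ker\nabla^2g(z)$. Suppose $S_K(z)=2/\eta$ is simple, with unit eigenvector $u$. Then one step of (6) from the state $(z+au,\,z-au)$ gives*

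$$P(z_+-z)=-\tfrac\eta2a^2\,P\nabla S_K(z)+O(a^3).\tag{7}$$

*Moreover, $\beta\ge\gamma^2/8$ in every test game at a convex–concave edge point.*

The proof is in Appendix D.2. Along flat directions, (7) is exactly the feedback of GD, whichever player owns them.

### 6.3 The Iterates Follow the Projected Dynamics

We adopt the valley scaling of Berthier (2026), and allow curved valleys. Let $f=g+\epsilon^2h$ with $g,h$ smooth. Put $F_h=J\nabla h$, and compute $S_K$ from $\nabla^2g$.

**Assumption 6.3.** $\Gamma$ is a smooth submanifold on which $\nabla g=0$, the Hessian $\nabla^2g$ is convex–concave, and $\ker\nabla^2g=T\Gamma$. Let $\mathcal E=\{z\in\Gamma:S_K(z)=2/\eta\}$. The curve $z^\dagger:[0,\tau]\to\mathcal E$ has the following properties.

1. Along the curve, $S_K$ is a simple eigenvalue of $K$.
2. Along the curve, there is progressive sharpening: $-F_h\cdot P\nabla S_K>0$.
3. The curve solves the projected dynamics $\dot z^\dagger=-\eta P_{\mathcal E}F_h(z^\dagger)$, where $P_{\mathcal E}$ is the orthogonal projector onto $T\mathcal E$.

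**Theorem 6.4.** *Suppose Assumption 6.3 holds, and fix $R\ge1$. Let $Z^\star$ be the rest state at $z^\dagger(0)$. Assume that $\|Z_0-Z^\star\|\le R\epsilon$, and that the spectral component of $Z_0-Z^\star$ for the multiplier $-1$ has norm at least $\epsilon/R$. Then, for all sufficiently small $\epsilon$ and all $0\le t\le\tau/\epsilon^2$, the method (6) satisfies*

$$\|z_t-z^\dagger(\epsilon^2t)\|\le C\epsilon,\qquad|S_K(z_t)-2/\eta|\le C\epsilon,$$

*where $C$ does not depend on $\epsilon$, $t$ or $Z_0$.*

The proof is in Appendix D.3. The lower bounds apply in this same setting. A test game with strongly convex–concave $H$ has such a manifold $\Gamma=\{v=0\}$ near the origin, together with a simple critical multiplier and progressive sharpening for the method being tested.

## 7 CONCLUSION

For EG and OGDA, positivity of the self-stabilization coefficient has to remain a hypothesis, even after any smooth separable second-order correction. Within fixed-coefficient methods, automatic self-stabilization requires a locked frequency and two gradient evaluations per player. The counterweight method achieves it at that cost, at equilibria with convex–concave Hessian.

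**Limitations and Future Work** The lower bounds are worst-case statements and do not contradict the experiments of Anonymous (2026). The doubled games may have a small spectral gap, although it is independent of $\epsilon$. Normalized and adaptive updates that violate our smoothness or second-order conditions are not covered. Theorem 6.4 treats one critical eigenvalue and starts after the oscillation has formed. We have not tested (6) on neural networks or proved its global convergence on non-quadratic games.

## A PROOFS FOR SECTION 3

**Derivation of (4).** In the game (3),

$$F_v=J(H+wE)v,\qquad F_w=\tfrac\sigma2v^\top Ev-\gamma\epsilon^2.$$

Without correction, multiplying the update of $Z_w$ by $\pi^\sigma$ gives exactly

$$W_+=W+\eta_\sigma\gamma\epsilon^2-\frac\sigma2\sum_ib_i^\sigma(q^i_v)^\top Eq^i_v.\tag{8}$$

Induction on $i$ gives $q^i_w=O(\varrho)$ and $q_v^i=R_iZ_v+O(\varrho\|\xi\|)$. Hence (4) holds, and so does

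$$\xi_+=\mathcal L\xi+O(\varrho\|\xi\|+\epsilon^2),\qquad\mathcal L:=L(H)\oplus\mathsf V^\sigma|_{(\pi^\sigma)^\perp}.\tag{9}$$

Now add a correction. We have $\|Z-\hat z\|=O(\|\xi\|)$ and $\|F(z)\|=O(\|\xi\|+\epsilon^2)$. By (2), the correction is a smooth function of $(W,\xi,\epsilon^2)$ that vanishes to second order on $\{\xi=0,\ \epsilon^2=0\}$. It is therefore a quadratic function of $\xi$ plus $O(\varrho\|\xi\|^2+\varrho\epsilon^2)$. Thus (4) and (9) persist, with a modified $\mathcal Q$.

The form $\mathcal Q$ is a Taylor coefficient at $\epsilon=0$. It is defined for all symmetric $H,E$, and it is continuous in them.

**Proof of Proposition 3.2.** Consider the operator $\Psi\mapsto\Psi(\mathcal L\cdot,\mathcal L\cdot)-\Psi$ on real quadratic forms. Its eigenvalues are $\mu_i\mu_j-1$ for $i\le j$, where the $\mu_i$ are the eigenvalues of $\mathcal L$. Exactly one of them vanishes, namely $\mu\bar\mu-1$. The range therefore has codimension one. Every form in the range vanishes at $(e,\bar e)$, so the range consists of exactly those forms.

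Choose a positive definite form $N$ with $N(e,\bar e)=1$. Since $\gamma\mathcal Q-\beta N$ vanishes at $(e,\bar e)$, there is $\Psi$ with

$$\Psi(\mathcal L\cdot,\mathcal L\cdot)-\Psi=\gamma\mathcal Q-\beta N.$$

Put $\Theta=\gamma W+\Psi(\xi,\xi)$. By (4) and (9),

$$\Theta_+-\Theta=\eta_\sigma\gamma^2\epsilon^2-\beta N(\xi,\xi)+O(\varrho\|\xi\|^2+\varrho\epsilon^2).$$

Take a small constant $c_0$ and small $\epsilon$. The right side is at least $\frac12\eta_\sigma\gamma^2\epsilon^2$ if $\beta<0$ and $\|Z\|\le c_0$. The same holds if $\beta=0$ and $\|Z\|\le c_0\epsilon^{2/3}$.

So either the orbit leaves the corresponding ball by time $t$, or

$$\tfrac12\eta_\sigma\gamma^2\epsilon^2t\le\Theta_t-\Theta_0\le C\max_{s\le t}\|Z_s\|.$$

Both alternatives give the claim. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

**Coupling two copies.** Since $\chi$ is onto, there are real symmetric $E_1,E_2$ with $\chi(E_1)=1$ and $\chi(E_2)=i$. Also $\mu$ is non-real, since a simple real eigenvalue stays real under real perturbations. Choose $\ell$ with $\ell^\top L(H)=\mu\ell^\top$ and $\ell^\top e=1$. Then $\ell^\top dL_H[E']\,e=\mu\chi(E')$ for all $E'$.

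Identify the doubled space with the tensor product of the original space and $\mathbb R^2$, with player matrix $J\otimes I$. By (1), the blocks of $L(H)$ are polynomials in the noncommuting matrices $H$ and $J$, with coefficients independent of the dimension. Consequently, for every real symmetric $2\times2$ matrix $\Sigma$,

$$L(H\otimes I)=L(H)\otimes I,\qquad dL_{H\otimes I}[E'\otimes\Sigma]=dL_H[E']\otimes\Sigma.\tag{10}$$

Let $c=(1,\rho)^\top/\sqrt3$. This is a unit vector with $c^\top c\ne0$. For real $\lambda$ and $\delta$, set

$$\Sigma_\lambda=\frac{cc^\top}{c^\top c}+(\lambda-1)I,\qquad H_{\delta,\lambda}=H\otimes I+\delta\big(E_1\otimes\operatorname{Re}\Sigma_\lambda+E_2\otimes\operatorname{Im}\Sigma_\lambda\big).$$

The matrix $H_{\delta,\lambda}$ is real symmetric, and it is invertible for small $\delta,\lambda$. The matrix $\Sigma_\lambda$ has eigenvalues $\lambda$ and $\lambda-1$. Its right and left eigenvectors for $\lambda$ are $c$ and $c^\top$.

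**Placing the pair on the edge.** At $\delta=0$, the eigenvalue $\mu$ is semisimple, with eigenspace $e\otimes\mathbb C^2$ and spectral projector $e\ell^\top\otimes I$. The spectral projector of an isolated group of eigenvalues depends smoothly on the matrix (Kato, 1966, Chapter II). Parametrize the perturbed two-dimensional invariant subspace by its image under $\ell^\top\otimes I$. By (10), $L(H_{\delta,\lambda})$ acts on it as

$$\mu\big(I+\delta\,\Sigma(\delta,\lambda)\big),$$

where $\Sigma(\delta,\lambda)$ is smooth and

$$\Sigma(0,\lambda)=\chi(E_1)\operatorname{Re}\Sigma_\lambda+\chi(E_2)\operatorname{Im}\Sigma_\lambda=\Sigma_\lambda.$$

Near $(0,0)$, the matrix $\Sigma(\delta,\lambda)$ has smooth simple eigenvalues $\lambda_1=\lambda+O(\delta)$ and $\lambda_2=\lambda-1+O(\delta)$. By the implicit function theorem, there is $\lambda(\delta)=O(\delta)$ with $\operatorname{Re}\lambda_1+\frac\delta2|\lambda_1|^2=0$. This says that $|1+\delta\lambda_1|=1$. Define $H^\rho_\delta=H_{\delta,\lambda(\delta)}$.

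For small $\delta>0$, the second multiplier has modulus $1-\delta+O(\delta^2)<1$. The two multipliers near $\bar\mu$ are the conjugates of these two. All others remain in the open unit disk. The right and left eigenvectors of the critical multiplier can be chosen to converge to $e\otimes c$ and $\ell^\top\otimes c^\top$.

Write $E\oplus0=E\otimes\operatorname{diag}(1,0)$. The formula for the derivative of a simple eigenvalue, together with (10), gives

$$\chi_{H_\delta^\rho}(E\oplus0)\ \longrightarrow\ \chi(E)\,\frac{c_1^2}{c^\top c}=\frac{\chi(E)}{1+\rho^2}.$$

Since $1+\rho^2\in\{3,-1\}$, the real part tends to $\gamma/(1+\rho^2)\ne0$. In particular, $H^\rho_\delta$ is an edge point for small $\delta>0$.

**Computing the feedback.** Let $\tilde{\mathcal Q}$ be the form in (4) for the data $(H\oplus H,E\oplus0,\sigma)$. It does not depend on $\rho$. By continuity,

$$\beta_\rho=\frac{\gamma\,\kappa(\rho)}{1+\rho^2},\qquad\kappa(\rho):=\tilde{\mathcal Q}\big(e\otimes c,\ \overline{e\otimes c}\big).$$

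The last expression is a Hermitian form in $c$, so $\kappa(\rho)+\kappa(-\rho)$ depends only on $|\rho|$. Hence

$$\kappa(\sqrt2)+\kappa(-\sqrt2)=\kappa(i\sqrt2)+\kappa(-i\sqrt2),$$

which is (5).

Finally, suppose the correction is separable. At $\delta=\epsilon=0$, the doubled game is the sum of the original game in $(v_1,w)$ and a quadratic game in $v_2$. The method (1) is itself separable, so $W$ is updated exactly as in the original game. Thus $\kappa(\rho)=|c_1|^2\mathcal Q(e,\bar e)=\mathcal Q(e,\bar e)/3$, and $\beta_{i\sqrt2}=-\beta/3$. ∎

### B.2 Proof of Corollary 4.2

We first check that $H_S$ is an unlocked edge point.

For EG, the multipliers are $\mu=1-\eta S+\eta^2S^2$ and $\bar\mu$, with $|\mu|=1$. We have $\mu=\pm1$ only for $\eta S\in\{0,1,(1\pm i\sqrt7)/2\}$. So $\mu$ is non-real and simple. Also $\mu'(S)=\eta(2\eta S-1)\ne0$.

For OGDA, let $\mu$ be a root of modulus one. Then $\eta S=\mu(1-\mu)/(2\mu-1)$, so $\mu$ is non-real. The other root is $(\mu-1)/(2\mu-1)$, whose squared modulus is

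$$\frac{2-2\operatorname{Re}\mu}{5-4\operatorname{Re}\mu}<1.$$

The multipliers for $\bar S$ are the conjugates of these two. Thus $\mu$ is simple and holomorphic in $S$. Since $S$ is also holomorphic in $\mu$, we have $\mu'(S)\ne0$.

In both cases, varying $S$ in $H_S$ shows that $\chi$ is onto.

Take any test game at $H_S$. It has three variables, and if $\beta\le0$ we are done. Otherwise, Theorem 4.1(2) gives five-variable games with $\beta<0$ for all small $\delta>0$. If $\operatorname{Re}S>0$, then $H_S$ is strongly convex–concave, and this is an open condition. ∎

**Other simultaneous methods.** For a simultaneous method, the blocks of $L(H)$ are polynomials in $JH$. Triangularizing $JH$ shows that a simple multiplier is a holomorphic function of a simple eigenvalue $S$ of $JH$. At an edge point, $G\ne0$ forces $\mu'(S)\ne0$.

If $JHu=Su$, then $u^\top J$ is a left eigenvector, so $dS[E]=u^\top Eu/u^\top Ju$. For non-real $S$, the vectors $\operatorname{Re}u$ and $\operatorname{Im}u$ are linearly independent. Then $u^\top Eu$ takes every complex value, and the edge point is unlocked.

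## C PROOF OF THEOREM 5.1

By (8),

$$\beta=\tfrac12\langle G,E\rangle\langle\sigma Q_\sigma,E\rangle.$$

If $Q_\sigma$ is not a multiple of $G$, some $E$ makes the two factors equal to $1$ and $-1$. If $\sigma Q_\sigma=c_\sigma G$, then $\beta=c_\sigma\gamma^2/2$. This proves part 1.

Suppose $Q_1=c_1G$ and $Q_{-1}=-c_{-1}G$ with $c_1,c_{-1}>0$. A simultaneous method has $Q_1=Q_{-1}$, which forces $G=0$. Nonnegative weights give $Q_{\pm1}\succeq0$, which also forces $G=0$. Both contradict Definition 3.1, so some test game has $\beta\le0$.

If $Q_{\pm1}\ne0$ and no test game has $\beta<0$, the first paragraph again gives $c_{\pm1}>0$, and we reach the same contradiction. This proves part 2.

In part 3, $F_w=-v^2/2-\epsilon^2$. Therefore

$$W_+-W=\sum_ib_i^\sigma\big((q_v^i)^2/2+\epsilon^2\big)\ge\eta_\sigma\epsilon^2.\qquad∎$$

## D PROOFS FOR SECTION 6

### D.1 Proof of Proposition 6.1

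Write $A=H_{xx}$, $B=H_{xy}$ and $C=-H_{yy}$. The linear recursion is

$$
\begin{aligned}
x_{t+1}&=x_t-\eta Ax_t-\tfrac\eta2B(3y_t-y_{t-1}),\\
y_{t+1}&=y_t-\eta Cy_t+\tfrac\eta2B^\top(3x_{t+1}-x_t).
\end{aligned}
$$

**The eigenvalue 1.** If $Hz=0$, then $0=z^\top JHz=x^\top Ax+y^\top Cy$. Hence $Ax=0$ and $Cy=0$, and then $By=0$ and $B^\top x=0$. So $\ker H$ is a product of subspaces of the two players, and the recursion splits along $\ker H\oplus(\ker H)^\perp$.

On the kernel, the map is $(z,z')\mapsto(z,z)$. On the complement, it has no nonzero fixed point. Thus $1$ is semisimple. With $P$ the orthogonal projector onto $\ker H$, its spectral projector is

$$(z,z')\mapsto(Pz,Pz).\tag{11}$$

**Reduction to a cubic.** Write $K=K_0+2K_1$, where $K_0=\operatorname{diag}(A,C)$. Put $\mu=-\nu^2\ne0$, and substitute $(x_t,y_t)=\mu^t(\zeta_x,\nu\zeta_y)$. After the second equation is divided by $\nu$, the recursion becomes $M(\nu)\zeta=0$, where

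$$M(\nu)=(1+\nu^2)I-\eta K_0-\tfrac\eta2(3\nu+\nu^{-1})K_1.$$

The same substitution gives $\det(\mu I-L(H))=(-\mu)^d\det M(\nu)$, where $d=\dim z$.

For a unit null vector $\zeta$, let $k_j=\eta\zeta^HK_j\zeta\in\mathbb R$. Then $k_0\ge0$. Since $JKJ=K_0-2K_1$ has the same spectrum as $K$, we also have $k_0+2|k_1|\le\eta S_K$. The equation $\nu\zeta^HM(\nu)\zeta=0$ reads

$$\psi(\nu):=\nu^3-\tfrac32k_1\nu^2+(1-k_0)\nu-\tfrac12k_1=0.$$

If $k_0=k_1=0$, then $\mu=1$. Assume from now on that they are not both zero.

By the criterion of Jury (1964), a real cubic $\psi=\nu^3+c_1\nu^2+c_2\nu+c_3$ has all its roots in the open unit disk if and only if

$$\psi(1)>0>\psi(-1)\qquad\text{and}\qquad1-c_3^2>|c_2-c_1c_3|.$$

Here these conditions are

$$2-k_0\pm2k_1>0,\qquad k_0+\tfrac12k_1^2>0,\qquad2-k_0-k_1^2>0.$$

They all hold if $k_0+2|k_1|<2$. This proves part 1.

If $k_0+2|k_1|=2$, we may take $k_1\ge0$ by replacing $\nu$ with $-\nu$. Then

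$$\psi(\nu)=(\nu-1)\big(\nu^2+(1-\tfrac32k_1)\nu+\tfrac12k_1\big).$$

For $k_1=0$, the quadratic factor has roots $0$ and $-1$. For $0<k_1\le1$, it is positive at $\pm1$ and has constant term in $(0,1)$, so its roots lie in the open unit disk. The only further multiplier outside the open disk is thus $\mu=-1$. Since $M(1)=2I-\eta K$, its eigenvectors are as stated.

**Simplicity and instability.** Suppose $S_K=2/\eta$ is simple. Near $\nu=1$, the smallest eigenvalue of $M(\nu)$ is simple. Its derivative at $1$ is $2-k_1\ge1$, where $k_1=\eta u^\top K_1u$. Hence $\det M$ has a simple zero at $1$, which completes part 2.

For nearby Hessians, this smallest eigenvalue equals $2-\eta S_K$ at $\nu=1$. The implicit function theorem shows that $\theta:=\log|\mu|=2\log\nu$ vanishes locally exactly where $S_K=2/\eta$, and that at $H$

$$d\theta=\frac{2\eta}{2-k_1}\,dS_K.\tag{12}$$

If $S_K>2/\eta$, then $M(1)$ has a negative eigenvalue, whereas $M(\nu)\succ0$ for large real $\nu$. So $M(\nu)$ is singular for some $\nu>1$. This proves part 3. ∎

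### D.2 Proof of Proposition 6.2

Regard $u_x,u_y$ as vectors in the full space, and let $\mathcal T=\nabla^3g(z)$. Differentiating the simple eigenvalue $S_K$ gives

$$\nabla S_K=\mathcal T[u_x,u_x]+4\mathcal T[u_x,u_y]-\mathcal T[u_y,u_y].$$

Write $\mathcal T[v]^2=\mathcal T[v,v]$. The two queries of the $x$-player are displaced from $z$ by $a(u_x+u_y)$ and $a(u_x-3u_y)$. We have

$$\tfrac54\mathcal T[u_x+u_y]^2-\tfrac14\mathcal T[u_x-3u_y]^2=\nabla S_K.$$

By Proposition 6.1, $x_+=x-au_x+O(a^2)$. The queries of the $y$-player are therefore displaced by $a(-u_x+u_y)$ and $a(3u_x+u_y)$, up to $O(a^2)$. We have

$$\tfrac54\mathcal T[-u_x+u_y]^2-\tfrac14\mathcal T[3u_x+u_y]^2=-\nabla S_K.$$

Expand the gradients in (6) around $z$ and apply $P$. This projector is block diagonal, and it annihilates $u$ and all Hessian terms, including those from the $O(a^2)$ displacements. The remaining terms have prefactors $-\eta a^2/2$ for $x$ and $\eta a^2/2$ for $y$. This gives (7).

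At a convex–concave edge point, $H$ is invertible, so Proposition 6.1 gives $\mu=-1$, a simple $S_K=2/\eta$, and $e=(u,-u)/\sqrt2$. Applying (7) at the origin of a test game with $\epsilon=0$ yields $\mathcal Q(e,e)=\frac\eta4\partial_wS_K$. By (12),

$$\beta=\frac{2-k_1}{8}\,\gamma^2\ge\frac{\gamma^2}8.\qquad∎$$

### D.3 Proof of Theorem 6.4

The proof uses the energy that Damian et al. (2023) found for their continuous-time model. Triggiano (2026) also controls GD over long horizons by an energy argument.

Split $[0,\tau]$ into finitely many intervals, on each of which $z^\dagger$ stays in one small coordinate patch of $\Gamma$. The argument below reproduces the hypothesis on $Z_0$ at the end of an interval, with a larger $R$. It therefore suffices to treat one patch.

**Coordinates.** Parametrize the patch by $w\mapsto z(w)$. By Proposition 6.1, the linearization at $\hat z(w)$ with $\epsilon=0$ has three smooth invariant subspaces:

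- the tangent space of the rest states over $\Gamma$;
- a line spanned by $e(w)$, with multiplier $\mu(w)=-\exp\theta(w)$, normalized so that $e=(u,-u)$ on $\mathcal E$;
- a strictly stable subspace.

Choose a smooth basis $\mathsf S(w)$ of the stable subspace that is orthonormal for $\sum_{j\ge0}\langle L^j\cdot,L^j\cdot\rangle$. The linearization is a strict contraction in this basis. In a small tube around the patch, write

$$Z=\hat z(w)+a\,e(w)+\mathsf S(w)s.$$

Put $\omega=a^2+\epsilon^2$ and $\mathrm{err}=(|a|+\|s\|+\epsilon^2)(\omega+\|s\|)$. Taylor expansion gives, for some $\lambda<1$ and smooth functions $V_0,V_1,c_0,c_1$ of $w$,

$$
\begin{aligned}
w_+&=w+\epsilon^2V_0-a^2V_1+O(\mathrm{err}),\\
a_+&=\mu a+\epsilon^2c_0+a^2c_1+O(\mathrm{err}),\\
\|s_+\|&\le\lambda\|s\|+O(\omega).
\end{aligned}\tag{13}
$$

To identify $V_0$ and $V_1$, apply the projector (11) to $Z_+-\hat z(w)$. As tangent vectors to $\Gamma$, at points of $\mathcal E$,

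$$V_0=-\eta PF_h,\qquad V_1=\tfrac\eta2P\nabla S_K.\tag{14}$$

The first formula holds because each player's weights sum to $\eta$ and $P$ annihilates the Hessian. The second is (7).

Define $\alpha=d\theta[V_0]$ and $\beta=d\theta[V_1]$. By (12), (14) and progressive sharpening, both are bounded below by positive constants on a compact neighborhood $\Omega$ of the curve.

**The induction.** Define

$$\tilde a=a-\frac{\epsilon^2c_0}{1-\mu}-\frac{a^2c_1}{\mu^2-\mu},\qquad p=\frac{\tilde a^2}{\epsilon^2},\qquad Y=\frac\theta\epsilon,$$

$$\mathcal H=Y^2+\beta p-\alpha\log p+C_0.$$

Choose $C_0$ so that $\mathcal H\ge c(1+Y^2+p+|\log p|)$ on $\Omega$ for some $c>0$. The hypothesis on $Z_0$ bounds $\mathcal H_0$ and $\|s_0\|/\epsilon$ in terms of $R$.

We prove by induction that the state stays in the tube and that

$$w_t\in\Omega,\qquad\mathcal H_t\le M,\qquad\|s_t\|\le C_1\omega_t+\lambda^t\|s_0\|.\tag{15}$$

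Constants in $O(\cdot)$ will not depend on $M$ or $R$, while constants in $O_*(\cdot)$ may. We choose $C_1$ first, then $M$, and then take $\epsilon$ small. Put $m_t=\epsilon^3+\epsilon\lambda^t$, so that $\sum_{t\le\tau/\epsilon^2}m_t=O(\epsilon)$.

Assume (15) up to time $t$. Then $\theta=O_*(\epsilon)$, and $|\tilde a|/\epsilon$ is bounded above and below by positive constants depending on $M$. In particular, $a/\tilde a=1+O_*(\epsilon)$.

By (13), the next state is still covered by the coordinates, and $\omega_+=\omega(1+O_*(\epsilon))$. The last bound in (15) therefore persists if $(1-\lambda)C_1$ is at least twice the constant in the last line of (13). The bound at time $t$ also gives

$$\mathrm{err}=O(|a|\omega)+O_*(\epsilon m_t).$$

**The energy stays bounded.** The definition of $\tilde a$ cancels the terms with $c_0$ and $c_1$ in (13), leaving

$$\tilde a_+=\mu\tilde a+O(|a|\omega)+O_*(\epsilon m_t).$$

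Also $a^2=\tilde a^2+O(|a|\omega)$. Writing $\Delta$ for the change in one step, we obtain

$$
\begin{aligned}
\Delta\log p&=2\epsilon Y+O\big(\epsilon^2(1+p)\big)+O_*(m_t),\\
\Delta Y&=\epsilon(\alpha-\beta p)+O\big(\epsilon^2\sqrt p\,(1+p)\big)+O_*(m_t),\\
\Delta w&=O\big(\epsilon^2(1+p)\big)+O_*(m_t).
\end{aligned}\tag{16}
$$

In $\Delta\mathcal H$, the terms of order $\epsilon$ are $2Y\epsilon(\alpha-\beta p)$ and $(\beta p-\alpha)2\epsilon Y$, which cancel. Up to $O_*(m_t)$, the remaining terms are bounded by a constant times

$$\epsilon^2\Big[|Y|\sqrt p\,(1+p)+(1+p)^2+pY^2+(1+p)|\log p|\Big].$$

Hence

$$\Delta\mathcal H\le C\epsilon^2(1+p)\mathcal H+O_*(m_t),\tag{17}$$

with $C$ independent of $M$.

Multiply the second line of (16) by $\epsilon$ and sum over the steps so far. The left side telescopes to $O_*(\epsilon)$. Since $\beta$ is bounded below,

$$\sum_{j\le t}\epsilon^2p_j\le O(\tau)+O_*(\epsilon).$$

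Grönwall's inequality applied to (17) now gives, for small $\epsilon$,

$$\mathcal H_{t+1}\le(\mathcal H_0+1)\exp\big(C'(\tau+1)\big),$$

with $C'$ independent of $M$. We choose $M$ larger than this bound for all admissible $Z_0$. The second bound in (15) then persists.

**Tracking.** Let $\tilde w=w-\theta V_1/\beta$, so that $\tilde w=w+O_*(\epsilon)$. By (13),

$$\Delta\theta=\epsilon^2\alpha-a^2\beta+O_*(\epsilon^3+\epsilon^2\lambda^t).$$

The terms with $a^2$ therefore cancel in $\Delta\tilde w$:

$$\Delta\tilde w=\epsilon^2\Big(V_0-\frac\alpha\beta V_1\Big)(\tilde w)+O_*(\epsilon^3+\epsilon^2\lambda^t).$$

By (12) and (14), the smooth vector field in parentheses equals $-\eta P_{\mathcal E}F_h$ on $\mathcal E$. So $z^\dagger$ is one of its integral curves. The sequence $\tilde w_t$ is an Euler scheme for this field with step $\epsilon^2$, initial error $O_*(\epsilon)$, and total perturbation $O_*(\epsilon)$. Grönwall's inequality gives

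$$\|z(w_{t+1})-z^\dagger(\epsilon^2(t+1))\|=O_*(\epsilon).$$

In particular, $w_{t+1}\in\Omega$, which closes the induction.

Since $a_t$ and $s_t$ are $O_*(\epsilon)$, the first claim of the theorem follows. The second follows because $S_K$ is locally Lipschitz and equals $2/\eta$ on $z^\dagger$.

At the end of the interval, the state is within $O_*(\epsilon)$ of the rest state at $z^\dagger$. Its coefficient along $(u,-u)$ is $a_t+O_*(\epsilon^2)$, whose modulus is at least a positive constant times $\epsilon$. This is the hypothesis needed for the next interval. ∎
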